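\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\sra}{\mathrel{{*}\!\!\rightarrow}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\spo}{\mathrm{sp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Quantitative Markov Equivalence for Ancestral Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the distance between two Gaussian ancestral graph models is governed by the length $\ell$ of the shortest minimal collider path on which the graphs disagree. If dependence has strength at most $r<1$, then telling the models apart takes $\rho^{-2\ell}$ observations, up to a factor of the order of the number of vertices, where $\rho=r/(1+\sqrt{1-r^2})$. The threshold $r=1$ is exact, and $\ell$ can be computed in polynomial time. We deduce the sample size at which any given feature of a graph becomes learnable from weak effects.
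\end{abstract}

A path is a \emph{collider path} if each of its non-endpoint vertices is a collider; a single edge qualifies. Following \citet{zzl}, such a path is \emph{minimal} when deleting non-endpoint vertices never leaves a collider path. Regarded as sequences of vertices, these paths determine the independence model of a maximal ancestral graph (MAG):

\begin{theorem}[Zhao, Zheng, Liu]\label{zzl}
Two MAGs have the same m-separation relations precisely when their sets of minimal collider paths coincide.
\end{theorem}

\citet{arsb} showed that there may be super-polynomially many such paths, and the efficient tests for equivalence use other features \citep{arsa,hu,wbl}. None of these results says \emph{how far apart} two inequivalent models are, although this decides whether data can separate them.

The closest earlier work is by \citet{evans}, who related the difficulty of model selection to the order of contact between models. He showed that Gaussian MAG models with the same adjacencies are tangent at the identity matrix, and that graphs built on a discriminating path have contact of higher order. We determine the order of contact for every pair of ancestral graphs, by bounds that are non-asymptotic and hold in any dimension. The answer is given by the minimal collider paths, graded by length.

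Recall that a simple mixed graph is \emph{ancestral} if it has no directed cycle, no vertex is an ancestor of one of its spouses, and no arrowhead meets an undirected edge. Let $\G$ be ancestral, with a set $V$ of $n$ vertices, and let $U$ be the set of endpoints of its undirected edges. The model $\M(\G)$ consists of the covariance matrices of the centered Gaussian vectors
\[ X=BX+\epsilon,\qquad \mathrm{Cov}(\epsilon)=\Omega \text{ positive definite}, \]
subject to three restrictions. First, $B_{vu}=0$ unless $u\to v$. Second, for $u\ne v$, $\Omega_{uv}=0$ unless $u\lra v$ or $u,v\in U$. Third, $(\Omega_{UU})^{-1}$ vanishes at non-adjacent pairs. For a MAG, $\M(\G)$ is exactly the set of positive definite covariances obeying the global Markov property \citep[Section 8]{rs}. We do not assume maximality.

The \emph{length} of a path is its number of edges. Two ancestral graphs on $V$ are \emph{$k$-equivalent} if they have the same minimal collider paths of length at most $k$. Thus $1$-equivalence means having the same adjacencies, and $2$-equivalence adds the same unshielded colliders. Let $\ell(\G_1,\G_2)$ be the least $k$ for which $\G_1$ and $\G_2$ are not $k$-equivalent, or $\infty$ if there is none.

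Write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|A|$ for the entrywise absolute value. Put
\[ \Ball_r=\{\Sigma \text{ positive definite}:\ \|\,|I-\Sigma|\,\|\le r\},\qquad
\rho=\rho(r)=\frac{r}{1+\sqrt{1-r^2}}\quad(r<1). \]
A correlation matrix lies in $\Ball_r$ whenever the absolute correlations of each variable with the others sum to at most $r$. Note that $r=2\rho/(1+\rho^2)$ and $r/2\le\rho\le r$. We fix $r_0<1$ and set $s_0=(1+r_0)/2$. The letters $c,C$ denote positive constants that depend \emph{only on $r_0$} and may change from line to line.

\begin{theorem}\label{main}
Let $\G_1,\G_2$ be ancestral graphs on $n$ vertices, let $\ell=\ell(\G_1,\G_2)$, and let $0<r\le r_0$. If $\ell=\infty$ then $\M(\G_1)=\M(\G_2)$. Otherwise the following hold.
\begin{enumerate}
\item[(i)] For every $\Sigma\in\M(\G_1)\cap\Ball_r$ there is $\Sigma'\in\M(\G_2)\cap\Ball_{s_0}$ with
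\[ \|\Sigma-\Sigma'\|_F\le C\sqrt n\,\rho^{\ell}\qquad\text{and}\qquad \|\Sigma-\Sigma'\|\le Cr^\ell. \]
\item[(ii)] Label the graphs so that $\G_1$ has a minimal collider path of length $\ell$ that $\G_2$ lacks. Then some $\Sigma\in\M(\G_1)\cap\Ball_r$ satisfies
\[ \|\Sigma-\Sigma'\|\ge c\,\rho^\ell\qquad\text{for all }\Sigma'\in\M(\G_2). \]
\end{enumerate}
\end{theorem}

Taking many disjoint copies of one pair of graphs shows that the growth as $\sqrt n$ in (i) is necessary.

\begin{corollary}\label{samples}
Suppose $\ell<\infty$. Let $N^*$ be the least number of independent observations with which some $\Sigma\in\Ball_r$ in one of the two models can be tested against the whole of the other, with error probabilities at most $1/3$. Then
\[ c\,n^{-1}\rho^{-2\ell}\le N^*\le C\,n\,\rho^{-2\ell}. \]
\end{corollary}

The lower bound holds even for the most favorable $\Sigma$ in $\Ball_r$, so it is not caused by near cancellations. At $r=0.6$, each further edge on the path multiplies $\rho^{-2\ell}$ by nine. Proposition~\ref{threshold} shows that the exponential decay fails for every $r>1$.

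We can also say exactly what is learnable from weak effects. Fix any family of ancestral graphs on $V$, such as all MAGs, and a positive sequence $\varepsilon_N\to0$. An \emph{experiment} with graph $\G$ is a sequence $\Sigma_N\in\M(\G)$ for which $(\Sigma_N-I)/\varepsilon_N$ has a generic limit $\Theta$. Here generic means that the entries of $\Theta$ on the diagonal and at the unordered adjacent pairs are algebraically independent over $\mathbb Q$; this excludes a null set. A \emph{feature} is any function $f$ on the family, for example the mark at one end of an edge. It is \emph{learnable} if some estimator, given $N$ observations with covariance $\Sigma_N$, equals $f(\G)$ with probability tending to one in every experiment.

\begin{theorem}\label{learn}
Let $f$ be a non-constant feature, and let $k$ be the least integer such that $f$ is determined by the minimal collider paths of length at most $k$. Then $f$ is learnable if and only if $N\varepsilon_N^{2k}\to\infty$. If there is no such $k$, then $f$ is not learnable.
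\end{theorem}

Section~\ref{graphs} joins any two $k$-equivalent graphs by a short sequence of simple changes. Section~\ref{walks} bounds the parameters of every graph along the way. Section~\ref{distance} proves Theorem~\ref{main}, and Section~\ref{learning} proves Theorem~\ref{learn} and computes $\ell$.

\section{Graphs with the same short collider paths}\label{graphs}

We write $a\sra b$ if $a\to b$ or $a\lra b$. Ancestral graphs have the following property \citep[Lemma 2.2]{arsa}:
\begin{equation}\label{F}
\text{if } a\sra b\to x \text{ and $a$ is adjacent to $x$, then } a\sra x .
\end{equation}
A \emph{shortening} of a path is a subsequence with the same endpoints, possibly the path itself. By passing to minimal shortenings, two graphs are $k$-equivalent if and only if every collider path of length at most $k$ in either has a shortening that is a collider path in the other.

In this section $2\le k\le\infty$. The plan is to remove dispensable arrowheads and then reverse covered edges. It follows the treatment of Markov equivalent directed MAGs by \citet{zs} and \citet{tian}, which builds on \citet{chick}. We need separate proofs because our graphs need be neither maximal nor Markov equivalent.

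A \emph{witness} for the ordered pair $(t,z)$ is a collider path $\langle w,q_1,\dots,q_p,t,z\rangle$, with $p\ge0$ and length at most $k$, such that $w$ is not adjacent to $z$ and every $q_i$ is a parent of $z$. For $p\ge1$ it is a discriminating path. An edge $t\lra z$ is \emph{releasable at $t$} if $(t,z)$ has no witness, no parent of $t$ is a spouse of $z$, and no child of $z$ is a spouse of $t$.

\begin{lemma}\label{release}
If $t\lra z$ is releasable at $t$ in $\G$, then replacing it by $t\to z$ gives a $k$-equivalent ancestral graph.
\end{lemma}

\begin{proof}
Let $y\sra t$ with $y\ne z$. As there is no witness, $y$ is adjacent to $z$, and this edge is not undirected. We cannot have $z\to y$: if $y\to t$ this violates ancestrality, and if $y\lra t$ it violates releasability. Hence $y\sra z$. If moreover $y\to t$, then $y\to z$.

Suppose the new graph has a directed path from $x$ to $y$ together with an edge $y\sra x$. Since $\G$ is ancestral, the path uses $t\to z$. If $x\neq t$, the vertex before $t$ is a parent of $z$, so the violation was already present in $\G$. If $x=t$, then $y\sra z$ while $z$ is an ancestor of $y$ in $\G$. Both are impossible, so the new graph is ancestral.

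Every collider path of the new graph is one of $\G$. Conversely, take a collider path of $\G$, of length at most $k$, on which $t$ is a non-endpoint next to $z$. Move from $t$ away from $z$, and let $y$ be the first vertex after $t$ that is an endpoint or is not a parent of $z$. The section from $y$ to $z$ is not a witness, so $y$ is adjacent to $z$. By the first paragraph or by \eqref{F}, $y\sra z$. Thus $y\lra z$ unless $y$ is an endpoint. Deleting the vertices between $y$ and $z$ leaves a collider path that avoids $t$.
\end{proof}

A graph with no releasable edge is \emph{reduced}. Repeated use of Lemma~\ref{release} turns $\G$ into a reduced graph $\G^+$, which we call a \emph{$k$-reduction} of $\G$.

Given $\G$ and $\G'$ with the same adjacencies, write $a\reach b$ if there is a path from $a$ to $b$, possibly of length zero, on which each edge has a tail at its earlier vertex in at least one of the two graphs. This relation is transitive.

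\begin{lemma}\label{protect}
Let $\G$ and $\G'$ be $k$-equivalent. If $(t,z)$ has a witness in either graph, then $t\not\reach z$. If $\G$ is reduced and $a\lra b$ in $\G$, then $a\not\reach b$.
\end{lemma}

\begin{proof}
A minimal shortening of a witness in $\G$ must retain $t$, so it is again a witness. It is also a minimal collider path of $\G'$. Minimality forbids $z\sra q_i$ in $\G'$, and $q_i$ is a collider, so $q_i\to z$ in $\G'$. Hence a pair with a witness in one graph has a common minimal witness in both.

Suppose the first claim fails. Among all counterexamples choose a shortest path $\langle t=v_0,\dots,v_m=z\rangle$ showing that $t\reach z$. Let $\pi=\langle q_0=w,q_1,\dots,q_p,q_{p+1}=t,z\rangle$ be a common minimal witness.

There is an arrowhead at $t$ in both graphs. So, as long as the edges $\langle v_j,v_{j+1}\rangle$ have a tail at $v_j$ in both graphs, they are directed in both. As $t$ is not an ancestor of $z$, there is a first $j$ at which this fails. Without loss of generality $v_j\to v_{j+1}$ in $\G$ and $v_{j+1}\sra v_j$ in $\G'$. If $j\ge1$, then $\langle v_{j-1},v_j,v_{j+1}\rangle$ is a collider in $\G'$ only, so it is shielded. Then $v_{j-1}\to v_{j+1}$ in $\G$, which gives a shorter path. Therefore $j=0$. Put $v=v_1$.

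The vertex $v$ is not on $\pi$. Indeed, since $t\to v$ in $\G$, it is neither $z$ nor a parent of $z$. If $v=w$, then $\langle w,t,z\rangle$ would be an unshielded collider in $\G'$ only.

The triple $\langle z,t,v\rangle$ is a collider in $\G'$ only, so it is shielded, and $z\sra v$ in $\G$ by \eqref{F}. Let $i\ge0$ be least such that $q_{i+1},\dots,q_{p+1}$ are all parents of $v$ in $\G$. The path $\langle q_i,\dots,q_{p+1},v\rangle$ is a collider path of $\G'$ of length at most $k$. Its only shortening that can be a collider path of $\G$ is $\langle q_i,v\rangle$. Hence $q_i\sra v$ in $\G$ by \eqref{F}, and $q_i\lra v$ if $i\ge1$. So $\langle q_0,\dots,q_i,v,z\rangle$ is a witness for $(v,z)$. But $v\reach z$ by a shorter path, a contradiction.

For the second claim, start from $(t,z)=(a,b)$. Since $\G$ is reduced, as long as $(t,z)$ has no witness we can replace $t$ by a parent, or $z$ by a child, keeping $t\lra z$. This process ends at a pair with a witness for which $t\reach a$ and $b\reach z$. So $a\reach b$ would contradict the first claim.
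\end{proof}

\begin{lemma}\label{exact}
Let $\G$ and $\G'$ be $2$-equivalent, and suppose that $a\not\reach b$ whenever $a\lra b$ in either graph. Then $\M(\G)=\M(\G')$. In particular, $k$-equivalent reduced graphs have the same model.
\end{lemma}

\begin{proof}
By hypothesis the graphs have the same bi-directed edges. Let $S$ be the set of vertices that have a spouse.

\emph{Edges meeting $S$.} If such an edge differs, then it is $a\to b$ in $\G$ and $b\to a$ in $\G'$. Let $x\lra a$. The triple $\langle b,a,x\rangle$ is a collider in $\G'$ only, so $b$ is adjacent to $x$. A tail at $b$ on this edge gives $a\reach x$, and a tail at $x$ gives $x\reach a$. Hence $x\lra b$. By symmetry $\spo(a)=\spo(b)$, and in particular $a,b\in S$.

Choose such an edge with $b$ earliest in a topological order of $\G$, and then with $a$ latest. We claim that $\pa(b)=\pa(a)\cup\{a\}$ in $\G$. If $y\to a$ in $\G$, then also $y\to a$ in $\G'$. So $\langle y,a,b\rangle$ is shielded, and $y\to b$ in $\G$. Conversely, let $y\to b$ in $\G$ with $y\ne a$. Then $\langle y,b,a\rangle$ is shielded, and the edge between $y$ and $a$ is directed because $\spo(a)=\spo(b)\neq\emptyset$. If $a\to y$ in $\G$, our choice gives the cycle $a\to y\to b\to a$ in $\G'$. So $y\to a$.

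Now reverse $a\to b$ in $\G$. This creates no directed cycle and changes no unshielded collider. It does not enlarge $\reach$, so the new graph is ancestral and the hypotheses persist. The model is also unchanged. To see this, replace $\epsilon_b$ by $\epsilon_b'=\epsilon_b+B_{ba}\epsilon_a$, and replace $\epsilon_a$ by its residual on $\epsilon_b'$. This gives equations for the reversed graph, and the same argument applies in the other direction. By induction we may assume that all edges meeting $S$ agree.

\emph{The remaining edges.} Form $\D$ and $\D'$ from $\G$ and $\G'$ by deleting the edges with an arrowhead in $S$. These graphs have the same adjacencies. They have no bi-directed edges, so they are maximal and their collider paths have length at most two.

Let $a\to b\leftarrow x$ be unshielded in $\D$. If it is unshielded in $\G$, it is a collider in $\D'$. Otherwise we may suppose that $a\sra x$ with $x\in S$. Then $a\sra x\to b$ in $\G'$ as well, and by \eqref{F} the triple is again a collider in $\D'$. By symmetry and Theorem~\ref{zzl}, $\M(\D)=\M(\D')$.

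For $\Sigma\in\M(\G)$, write $\Sigma^{-1}=(I-B)^\top\Omega^{-1}(I-B)=K_S+K_0$, according to the blocks $S$ and $V\setminus S$ of $\Omega$. Adding ones to $K_0$ at the diagonal positions in $S$ gives the inverse of a member of $\M(\D)=\M(\D')$ under which $X_S$ has identity covariance. As $S$ has no parents in $\D'$, it follows that $K_0$ arises from equations of $\G'$ for the vertices outside $S$. The equations for $S$ are already valid in $\G'$. Hence $\Sigma\in\M(\G')$, and the reverse inclusion is symmetric.
\end{proof}

Say that $\HH'$ is obtained from $\HH$ by a \emph{step at $z$} if, for some set $T$ of spouses of $z$, each $t\lra z$ with $t\in T$ is replaced by $t\to z$.

\begin{lemma}\label{chain}
A $k$-reduction $\G^+$ can be reached from $\G$ by at most one step at each vertex, through $k$-equivalent ancestral graphs.
\end{lemma}

\begin{proof}
Take the vertices $z$ in reverse topological order of $\G^+$, and make all replacements with head $z$ at once. The arrowheads of an intermediate graph lie between those of $\G^+$ and those of $\G$, which gives $k$-equivalence.

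The directed edges of an intermediate graph belong to $\G^+$. So ancestrality could fail only through a directed path from $t$ to $z$, where $t\lra z$ has yet to be replaced by $t\to z$. No vertex of that path has been processed, so the path lies in $\G$. This is impossible.
\end{proof}

\section{Walk expansions}\label{walks}

We expand in walks as \citet{mjw} do, but apply the expansion to the covariance rather than its inverse. Let $\Sigma\in\Ball_s$ with $s<1$, and put $R=I-\Sigma$. A \emph{walk} is any sequence $x_0,\dots,x_m$ of vertices, repetitions allowed. Its weight is $\prod_iR_{x_{i-1}x_i}$. All sums of weights below converge absolutely.

Given $\G$, write $u\prec v$ if $u$ is a proper ancestor of $v$, or if $u\in U$ and $v\notin U$. This is a strict partial order. Let $A_v=\{u:u\prec v\}$, and let $h_v^\top X$ be the residual of $X_v$ on $X_{A_v}$. If $\Sigma\in\M(\G)$, then $\epsilon_v$ is uncorrelated with $X_{A_v}$, so
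\begin{equation}\label{ident}
h_v^\top \text{ is row $v$ of } I-B,\qquad \Omega_{vw}=h_v^\top\Sigma h_w .
\end{equation}

The next two facts hold whether or not $\Sigma\in\M(\G)$. Suppose that $v$ and $w$ are equal or incomparable. A \emph{link} from $v$ to $w$ is a walk of at least one step whose non-endpoint vertices form a string in $A_v$ followed by a string in $A_w$. Either string may be empty.
\begin{enumerate}
\item[(W1)] $h_v(u)$ is the total weight of the walks from $u$ to $v$ that have every vertex but the last in $A_v$.
\item[(W2)] For equal or incomparable $v,w$, the quantity $I_{vw}-h_v^\top\Sigma h_w$ is the total weight of the links from $v$ to $w$.
\end{enumerate}
For (W1), expand $h_v(A)=(I-R_{AA})^{-1}R_{Av}$ with $A=A_v$. For (W2), note that $\Sigma h_v$ vanishes on $A_v$ and equals $I_{uv}-(Rh_v)(u)$ at $u\notin A_v$. Hence
\[ I_{vw}-h_v^\top\Sigma h_w=\sum_{u\notin A_v}(Rh_v)(u)\,h_w(u). \]
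The right side counts each link once, $u$ being its first vertex after the start that lies outside $A_v$.

The following lemma is the key estimate. It shows that weak dependence among the variables forces equally weak dependence among the errors, whatever the graph. Inequalities between matrices are entrywise.

\begin{lemma}\label{errors}
Let $\Sigma\in\M(\G)$ satisfy $|I-\Sigma|\le P$, where $P$ is symmetric and $\|P\|\le s<1$. Put $\Gamma=(I-P)^{-1}$, $W=I-\Omega$ and $L=(I-B)^{-1}$. Then
\[ |B|\le P\Gamma,\qquad \sum_{i\ge j}|W|^i\le P^j\Gamma\quad(j\ge0),\qquad \|\,|W|\,\|\le s,\qquad |L|\le\Gamma^3. \]
\end{lemma}

\begin{proof}
The first bound follows from (W1). Since $W_{vw}=0$ when $v\prec w$ or $w\prec v$, (W2) bounds $|W|^i$ by the total absolute weight of the concatenations of $i$ links. Each of these has at least $i$ steps. So the second bound follows if a walk $x_0,\dots,x_m$ can be cut into links in at most one way.

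Given such a cutting, call the positions of the ends of the links \emph{junctions}. The positions split into intervals, each containing one junction, whose vertex is strictly above all others in the interval. We claim that $i$ fails to be a junction exactly when
\begin{equation}\label{junction}
\text{for some } i'\ne i,\quad x_{i'}\succ x_j \text{ for $j=i$ and for all $j$ strictly between $i$ and $i'$}.
\end{equation}
If $i$ is not a junction, take $i'$ to be the junction in its interval. Suppose that $i$ is a junction and that \eqref{junction} holds, say with $i'>i$. Then $i'$ lies in a later interval. Let $j$ be the junction of that interval and $j^-$ the preceding junction. We have $i\le j^-<i'$, so $x_{j^-}\prec x_{i'}\preceq x_j$. This is impossible for the ends of a link, which proves the claim. Since \eqref{junction} depends only on the walk, the cutting is unique.

As $|W|$ is symmetric, $\|\,|W|\,\|^j\le s^j/(1-s)$ for all $j$, which gives the third bound. Finally, $L=\Sigma(I-B)^\top\Omega^{-1}$, and each factor is at most $\Gamma$ in absolute value.
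\end{proof}

In particular, $\Omega$ and the inverses of its principal submatrices are bounded in absolute value by the corresponding parts of $\Gamma$.

\section{The distance between two models}\label{distance}

The base $\rho$ enters through Chebyshev approximation, as in the bounds of \citet{dms} for inverses of band matrices. If $\rho=\rho(s)$ and $T_i$ are the Chebyshev polynomials, then
\begin{equation}\label{cheb}
\frac1{1-x}=\frac{1+\rho^2}{1-\rho^2}\Big(1+2\sum_{i\ge1}\rho^iT_i(x/s)\Big),\qquad |x|\le s.
\end{equation}
So for $s\le s_0$ and $j\geq 1$, some polynomial of degree less than $j$ is within $C\rho(s)^j$ of $1/(1-x)$ on $[-s,s]$.

Below, $e_z$ is a coordinate vector, and vectors indexed by a subset of $V$ are extended by zero.

\begin{lemma}\label{step}
Let $3\le\ell\le\infty$. Let $\HH$ and $\HH'$ be $(\ell-1)$-equivalent ancestral graphs, with $\HH'$ obtained from $\HH$ by a step at $z$. If $\ell=\infty$, the two models coincide. If $\ell<\infty$, let $\Sigma$ belong to either model, with $P$, $\Gamma$ and $s\le s_0$ as in Lemma~\ref{errors}. Then there are vectors $\lambda,g$ with
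\[ |\lambda|\le\Gamma^3e_z,\qquad |g|\le C(P^\ell+s^\ell I)\Gamma^{12}e_z,\qquad \|g\|\le C\rho(s)^\ell, \]
such that $\Sigma-\lambda g^\top-g\lambda^\top$ belongs to the other model whenever it is positive definite.
\end{lemma}

\begin{proof}
Let $T\ne\emptyset$ be the set that defines the step. Put $Q=\pa_{\HH'}(z)\setminus U$ and $Q'=Q\setminus T$, and note that $T\subseteq Q$. Let $(B,\Omega)$ be the parameters of $\Sigma$, and let $\beta^\top$ be row $z$ of $B$.

\emph{Rewriting the equation for $z$.} For $\gamma$ supported on $Q$, replace $\epsilon_z$ by $\epsilon_z-\gamma^\top\epsilon$. The coefficients in the equation for $X_z$, and the covariances of its error with the other errors, become
\[ \beta'=\beta+(I-B)^\top\gamma,\qquad \omega'=\Omega e_z-\Omega\gamma . \]
If $\Sigma\in\M(\HH)$, take $\gamma_Q=(\Omega_{QQ})^{-1}\Omega_{Qz}$, so that $\omega'_Q=0$. If $\Sigma\in\M(\HH')$, take
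\[ \gamma_T=-(L_{TT})^\top\beta_T,\qquad \gamma_{Q'}=-(\Omega_{Q'Q'})^{-1}\Omega_{Q'T}\gamma_T . \]
In this second case $\omega'_{Q'}=0$, and we claim that $\beta'_T=0$. By $2$-equivalence, a parent of a vertex of $T$ is adjacent to $z$, so it lies in $\pa_{\HH'}(z)$. Since $\HH$ is ancestral, no descendant of $T$ lies in $\pa_\HH(z)$. Hence $B_{Q'T}=0$, and directed paths between vertices of $T$ stay in $T$. Thus $L_{TT}=(I-B_{TT})^{-1}$, and the claim follows.

In both cases $y=\Omega_{QQ}\gamma_Q$ is supported on $T$, and Lemma~\ref{errors} gives $|y|\le P\Gamma^7e_z$.

\emph{The forbidden entries are small.} Let $\tilde\beta$ be the restriction of $\beta'$ to the complement of $\pa_{\HH'}(z)$. Let $\tilde\omega$ be the restriction of $\omega'$ to the complement of $Q\cup\spo_{\HH'}(z)\cup\{z\}$. Deleting these entries gives parameters with the zero pattern of the other graph. On the respective complements,
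\[ \tilde\beta_x=-\sum_{q\in Q}B_{qx}\gamma_q,\qquad \tilde\omega_x=\sum_{q\in Q}W_{xq}\gamma_q . \]
A non-zero term in either sum requires $x\sra q$, where $x\neq z$ is neither a parent nor a spouse of $z$ in $\HH'$. By \eqref{F}, $x$ is then not adjacent to $z$.

Suppose that this $q$ is joined to $T$ by a path of $j$ bi-directed edges within $Q$. Then $\HH$ has a collider path of length $j+2$ from $x$ to $z$ whose non-endpoints lie in $Q$. No shortening of it is a collider path in $\HH'$, where all vertices of $Q$ are parents of $z$. Hence $j\ge\ell-2$.

So only $\tilde\gamma$ enters the two sums, where $\tilde\gamma$ is the restriction of $\gamma$ to the vertices whose bi-directed distance from $T$ within $Q$ is at least $\ell-2$. If $\ell=\infty$, then $\gamma_Q=(\Omega_{QQ})^{-1}y$ vanishes at these vertices. In that case nothing needs deleting, whatever $\Sigma$ may be, and the models coincide.

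Let $\ell<\infty$. We have $\gamma_Q=(I-W_{QQ})^{-1}y$, and $(W_{QQ})^iy$ vanishes at the distant vertices for $i<\ell-2$. Lemma~\ref{errors} and \eqref{cheb} therefore give
\[ |\tilde\gamma|\le P^{\ell-1}\Gamma^8e_z,\qquad \|\tilde\gamma\|\le C\rho(s)^{\ell-2}\|y\|\le C\rho(s)^{\ell-1}. \]
Since $|B|,|W|\le P\Gamma$ and $s\le2\rho(s)$,
\begin{equation}\label{small}
|\tilde\beta|,\ |\tilde\omega|\le P^\ell\Gamma^9e_z,\qquad \|\tilde\beta\|,\ \|\tilde\omega\|\le C\rho(s)^\ell .
\end{equation}

\emph{The effect of deleting them.} Put $\lambda=Le_z$ and $\mu=L\tilde\omega$. Rewriting the equation changes $L$ to $L'=L(I+e_z\gamma^\top)$, and $L'e_z=\lambda$, $L'\tilde\omega=\mu$. In $\HH'$, the vector $\lambda$ is supported on descendants of $z$, and $\tilde\beta$ on proper ancestors of $z$. So $\tilde\beta^\top\lambda=0$, and deleting $\tilde\beta$ changes $L'$ to $(I-\lambda\tilde\beta^\top)L'$. After both deletions the covariance is
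\[ (I-\lambda\tilde\beta^\top)(\Sigma-\lambda\mu^\top-\mu\lambda^\top)(I-\tilde\beta\lambda^\top)=\Sigma-\lambda g^\top-g\lambda^\top, \]
where
\[ g=\Sigma\tilde\beta+\mu-\big(\tfrac12\tilde\beta^\top\Sigma\tilde\beta+\tilde\beta^\top\mu\big)\lambda . \]
This matrix is congruent to the new error covariance, so the new parameters are valid if it is positive definite. The stated bounds follow from \eqref{small}, $|\Sigma|\le\Gamma$ and $|L|\le\Gamma^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i) and of the case $\ell=\infty$]
For $\ell\ge3$, apply Section~\ref{graphs} with $k=\ell-1$. We pass by steps from $\G_1$ to $\G_1^+$, which has the same model as $\G_2^+$, and then by reversed steps to $\G_2$. If $\ell=\infty$, Lemma~\ref{step} gives $\M(\G_1)=\M(\G_2)$. For finite $\ell$, let $c_0\in(0,1)$ be a sufficiently small constant depending on $r_0$. There are three cases.

\emph{Case 1: $\ell r^{\ell-1}>c_0$.} This includes $\ell=1$. Here $\ell$ is bounded in terms of $r_0$, so $\rho^\ell\ge(r/2)^\ell\ge cr$. Take $\Sigma'=I$.

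\emph{Case 2: $\ell=2$ and $2r\le c_0$.} We use the norm $\|\,|\cdot|\,\|$, which is submultiplicative and does not increase when entries are deleted. For any ancestral graph, if $B$ and $\Omega-I$ are $O(r)$ and $r$ is small, then
\begin{equation}\label{first}
\Sigma=I+\Theta+O(r^2).
\end{equation}
Here $\Theta$ equals $I-(\Omega_{UU})^{-1}$ on $U\times U$ and $B+B^\top+\Omega-I$ elsewhere. This matrix lies in the space $\mathcal T$ of symmetric matrices that vanish at non-adjacent pairs, and every small element of $\mathcal T$ arises from exactly one choice of parameters. By Lemma~\ref{errors}, \eqref{first} applies to $\Sigma$ and $\G_1$. Since $\G_2$ has the same adjacencies, we may use the same $\Theta$ for $\G_2$. This gives $\Sigma'=\Sigma+O(r^2)$, and both bounds follow.

\emph{Case 3: $\ell\ge3$ and $\ell r^{\ell-1}\le c_0$.} We must prevent the covariance from drifting during the steps. Put
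\[ s=r\Big(1+\frac{1-r_0}{2\ell}\Big)\le s_0 . \]
Then $s^\ell\le Cr^\ell$. Also $\rho(s)^\ell\le C\rho(r)^\ell$, because $d\log\rho/d\log r=(1-r^2)^{-1/2}$. With $C_1$ the constant of Lemma~\ref{step}, define
\[ \Phi(P)=4C_1(P^\ell+s^\ell I)(I-P)^{-15}. \]
On symmetric matrices $P\ge0$ with $\|P\|\le s$, this map is entrywise increasing. It satisfies $\|\Phi(P)\|\le Cr^\ell\le s-r$ if $c_0$ is small. Iterating $P\mapsto|I-\Sigma|+\Phi(P)$ from $P=0$ therefore yields a symmetric matrix $P\geq 0$ with
\[ P=|I-\Sigma|+\Phi(P),\qquad \|P\|\le s . \]

Now apply Lemma~\ref{step} at each step, with this $P$. Each vertex is used at most twice and $\sum_ze_ze_z^\top=I$, so the accumulated change is at most $\Phi(P)$ in absolute value. By induction, every matrix $\Sigma''$ that is produced satisfies $|I-\Sigma''|\le P$. It is thus positive definite, and the next step is justified. The last one is a matrix $\Sigma'\in\M(\G_2)\cap\Ball_{s_0}$ with $\|\Sigma-\Sigma'\|\le\|\Phi(P)\|\le Cr^\ell$.

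In each half of the sequence, collect the vectors $\lambda$ and $g$ of the step at $z$ as column $z$ of matrices $\Lambda$ and $Z$. The change over that half is $-(\Lambda Z^\top+Z\Lambda^\top)$, and $|\Lambda|\le\Gamma^3$. So its Frobenius norm is at most $2\|\Gamma\|^3\|Z\|_F\le C\sqrt n\,\rho(r)^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $\pi=\langle v_0,\dots,v_\ell\rangle$ be a minimal collider path of $\G_1$ but not of $\G_2$. No shortening of $\pi$ is a collider path in $\G_2$, since a minimal one would be shorter than $\pi$ and so would be a collider path of $\G_1$.

Let $R_{uv}=r/2$ when $u,v$ are consecutive on $\pi$, let $R_{uv}=0$ otherwise, and put $\Sigma=I-R\in\Ball_r$. Then $\Sigma\in\M(\G_1)$. This is clear for $\ell=1$. For $\ell\ge2$, every edge of $\pi$ is bi-directed except possibly $v_0\to v_1$ and $v_\ell\to v_{\ell-1}$. Regressing along these directed edges leaves errors that are correlated only along the bi-directed ones.

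From now on $U$, $\prec$ and $h_v$ refer to $\G_2$. We find a function $F$ that vanishes on $\M(\G_2)$ but not at $\Sigma$. If $\pi$ lies within $U$, let $F$ be the $(v_0,v_\ell)$ entry of $(\Sigma_{UU})^{-1}$. It vanishes on $\M(\G_2)$ because $v_0$ and $v_\ell$ are not adjacent in $\G_2$.

Otherwise, cut $\pi$ into intervals, each with a greatest vertex, its \emph{peak}, so that consecutive peaks are incomparable. To do so, start from single vertices and merge neighboring intervals whenever their peaks are comparable. Some peak is outside $U$, and hence all are. The shortening formed by $v_0$, the peaks and $v_\ell$ is not a collider path in $\G_2$. So one of the following occurs.
\begin{itemize}
\item Two consecutive peaks $v,w$ are not spouses. Let $F=-h_v^\top\Sigma h_w$.
\item An endpoint $x$ of $\pi$ is neither the peak $v$ of its interval nor a parent of $v$. Let $F=h_v(x)$.
\end{itemize}
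By \eqref{ident}, $F$ vanishes on $\M(\G_2)$.

In all three cases $F(\Sigma)$ is a sum of non-negative weights of walks between two vertices $v_i$ and $v_j$, with $i<j$. For a suitable edge $\langle v_m,v_{m+1}\rangle$ between them, the sum includes every walk along $\pi$ that crosses this edge exactly once and has its non-endpoints strictly between $v_i$ and $v_j$. For two peaks, take the edge separating their intervals and use (W2). In the other cases any edge between $v_i$ and $v_j$ will do.

Put $a=m-i$. The parts of these walks before the crossing have total weight $\phi(a)$, where $\phi(0)=1$, $\phi(a+1)=0$, and $\phi(x)=\frac r2(\phi(x-1)+\phi(x+1))$ for $1\le x\le a$. Solving this recurrence gives
\[ \phi(a)=\frac{\rho^{-1}-\rho}{\rho^{-a-1}-\rho^{a+1}}\ge(1-\rho^2)\rho^a . \]
The parts after the crossing are treated in the same way. Therefore
\[ F(\Sigma)\ge\tfrac r2(1-\rho^2)^2\rho^{\,j-i-1}\ge c\rho^\ell . \]

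The function $F$ is formed from a bounded number of submatrices, inverses of principal submatrices, sums and products. It is therefore $C$-Lipschitz in the spectral norm on the symmetric matrices within $s_0$ of $I$. This proves the bound for all such $\Sigma'\in\M(\G_2)$. Any other $\Sigma'$ is at distance at least $s_0-r_0$ from $\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{samples}]
Matrices in $\Ball_{s_0}$ have eigenvalues in $[1-s_0,2]$. So for $\Sigma,\Sigma'$ as in (i), the Kullback--Leibler divergence between samples of size $N$ is at most $CN\|\Sigma-\Sigma'\|_F^2\le CNn\rho^{2\ell}$. Pinsker's inequality gives the lower bound.

For the upper bound take $\Sigma$ from (ii), and let $\delta=c\rho^\ell\le1$ be the bound given there. With $N\ge Cn/\delta^2$ observations, the sample covariance $\hat\Sigma$ has relative error at most $\delta/8$ in the spectral norm with probability at least $2/3$ \citep[Theorem 4.7.1]{versh}. On this event, $\|\hat\Sigma-\Sigma\|\le\delta/4$ if the true covariance is $\Sigma$. If the true covariance is at distance $D\ge\delta$ from $\Sigma$, then $\|\hat\Sigma-\Sigma\|\ge D-(2+D)\delta/8>\delta/2$. So we accept $\Sigma$ when $\|\hat\Sigma-\Sigma\|\le\delta/2$.
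\end{proof}

The restriction to $r<1$ cannot be replaced by any larger bound, even if the eigenvalues are also kept away from zero.

\begin{proposition}\label{threshold}
For every $r>1$ there is $\delta>0$ with the following property. For each $\ell\ge3$ there are MAGs with $\ell(\G_1,\G_2)=\ell$, and a matrix $\Sigma\in\M(\G_1)\cap\Ball_r$ whose least eigenvalue and spectral distance from $\M(\G_2)$ are both at least $\delta$.
\end{proposition}

\begin{proof}
Let $\G_1$ have the edges $0\lra1\lra\cdots\lra\ell$, together with $i\to j$ whenever $1\le i\le j-2$. Form $\G_2$ by changing $\ell-1\lra\ell$ to $\ell-1\to\ell$. The non-adjacent pairs are $\{0,j\}$ for $j\ge2$, and the only possible collider path joining such a pair is $\langle0,1,\dots,j\rangle$. When it is a collider path, $j-1$ is an ancestor of neither endpoint. So neither graph has an inducing path between non-adjacent vertices, and both are maximal. By Lemma~\ref{release} they are $(\ell-1)$-equivalent, and they disagree on $\langle0,\dots,\ell\rangle$.

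Let $\xi,\eta_1,\dots,\eta_\ell$ be independent standard normal variables, and let $\eta_0=\eta_{-1}=0$. For small $\alpha,\tau>0$, put $a=1-\alpha$, $b=2\alpha$ and $\theta=a+b>1$. Define
\[ X_j=\frac{\eta_j+\theta\eta_{j-1}+ab\,\eta_{j-2}}{\sqrt2}\quad(j\ge1),\qquad X_0=\xi+\tau\sum_{j=1}^\ell(-\theta)^{j-\ell}\eta_j . \]
Take as errors $\epsilon_0=X_0$ and $\epsilon_j=(\eta_j+\theta\eta_{j-1})/\sqrt2$. Only consecutive errors are correlated, and $X_j-\epsilon_j$ is linear in $X_1,\dots,X_{j-2}$. Hence $\Sigma=\mathrm{Cov}(X)\in\M(\G_1)$.

At $\alpha=\tau=0$ the row sums of $|I-\Sigma|$ are at most one. Choosing first $\alpha$ and then $\tau$ small, independently of $\ell$, makes them at most $r$. The moving average has polynomial $(1+ax)(1+bx)/\sqrt2$ with $0<a,b<1$, and $\theta>1$. So the map from $(\xi,\eta)$ to $X$ and its inverse are bounded uniformly in $\ell$, and the same is true of $\Sigma$ and $\Sigma^{-1}$.

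The covariance of $X_0$ with the residual of $X_\ell$ on $X_1,\dots,X_{\ell-1}$ vanishes on $\M(\G_2)$ and equals $\tau/\sqrt2$ at $\Sigma$. It is Lipschitz on a ball about $\Sigma$, with radius and constant independent of $\ell$. The result follows.
\end{proof}

\section{Learnable features}\label{learning}

\begin{proof}[Proof of Theorem~\ref{learn}]
Here $V$ is fixed, and constants may depend on $V$ and on the experiment. By \eqref{ident} the parameters are continuous functions of $\Sigma$. So by \eqref{first} and the inverse function theorem, $\M(\G)$ coincides near $I$ with a set
\[ \{I+\Theta+\psi_\G(\Theta):\ \Theta\in\mathcal T \text{ near } 0\}. \]
The map $\psi_\G$ is analytic, takes values orthogonal to $\mathcal T$, and is $O(\|\Theta\|^2)$. Its Taylor coefficients are rational, since those of the parametrization are. In particular, every graph has an experiment.

Let $\G'$ have the same adjacencies as $\G$, with $\ell=\ell(\G,\G')<\infty$. The distance from $I+\Theta+\psi_\G(\Theta)$ to $\M(\G')$ is within constant factors of $\|\psi_\G(\Theta)-\psi_{\G'}(\Theta)\|$, and likewise with the graphs interchanged. By Theorem~\ref{main}, this difference is $O(\|\Theta\|^\ell)$ but not $o(\|\Theta\|^\ell)$. Its leading term is therefore a non-zero homogeneous polynomial map of degree $\ell$, which does not vanish at a generic point. Thus, in every experiment with graph $\G$,
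\begin{equation}\label{order}
\mathrm{dist}\big(\Sigma_N,\M(\G')\big)\asymp\varepsilon_N^{\,\ell(\G,\G')}.
\end{equation}

Suppose that $N\varepsilon_N^{2k}\to\infty$. Declare $u,v$ adjacent when $|\hat\Sigma_{uv}|>\tau_N$, where $\varepsilon_N^2+N^{-1/2}\ll\tau_N\ll\varepsilon_N$. This recovers the adjacencies with probability tending to one. Among the graphs in the family with these adjacencies, let $\hat\G$ minimize $\mathrm{dist}(\hat\Sigma,\M(\hat\G))$. When the adjacencies are correct,
\[ \mathrm{dist}\big(\Sigma_N,\M(\hat\G)\big)\le2\|\hat\Sigma-\Sigma_N\|=O_P(N^{-1/2})=o_P(\varepsilon_N^k). \]
By \eqref{order}, $\hat\G$ is $k$-equivalent to $\G$ with probability tending to one, and then $f(\hat\G)=f(\G)$.

Conversely, suppose that $N\varepsilon_N^{2k}$ is bounded along a subsequence. Choose $(k-1)$-equivalent graphs $\G,\G'$ with $f(\G)\ne f(\G')$. They have experiments with $\Sigma_N-\Sigma'_N=O(\varepsilon_N^k)$. For $k=1$ any two experiments will do. For $k\ge2$, Theorem~\ref{main} supplies $\Sigma_N'$, and it has the same limit $\Theta$ as $\Sigma_N$. The divergence between the two samples is bounded along the subsequence. So no event has probability tending to one under the first and to zero under the second, and $f$ is not learnable.

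If there is no $k$ at all, then $f$ differs on two graphs with the same adjacencies and the same model. These graphs have the same experiments.
\end{proof}

Although the minimal collider paths may be too numerous to list, $\ell$ can be found efficiently.

\begin{proposition}\label{compute}
The number $\ell(\G_1,\G_2)$ can be computed in polynomial time. If it is finite and both graphs have maximum degree at most $d$, then it is at most $d+1$. For each $d\ge3$ this value is attained by two MAGs on $d+2$ vertices.
\end{proposition}

\begin{proof}
Adjacencies are compared directly, so let $2\le k\le n$. A witness for $(t,z)$ is found by breadth-first search from $t$, along bi-directed edges, through parents of $z$. So $k$-reductions can be computed in polynomial time.

If $\G_1$ and $\G_2$ are $k$-equivalent, then by Lemma~\ref{protect} their reductions satisfy the hypotheses of Lemma~\ref{exact}. Conversely, if those hypotheses hold, the reductions have the same model. By Theorem~\ref{main}(ii) they then have the same minimal collider paths, so $\G_1$ and $\G_2$ are $k$-equivalent. The hypotheses can be checked in polynomial time, and we try each $k$.

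Whatever the value of $k$, a witness has length at most $d+1$, since $q_1,\dots,q_p,t$ are adjacent to $z$. So a $(d+1)$-reduction is also an $\infty$-reduction, and by the criterion just proved $(d+1)$-equivalence implies $\ell=\infty$.

For sharpness, take $w\to q_1\lra\cdots\lra q_{d-1}\lra t\lra z$, with $q_i\to z$ for all $i$, and compare it with the graph having $t\to z$ instead. Both are MAGs of maximum degree $d$. They are $d$-equivalent by Lemma~\ref{release}, and they disagree on $\langle w,q_1,\dots,q_{d-1},t,z\rangle$.
\end{proof}

\section{Discussion}

Collider paths in a DAG have length at most two. So by Theorem~\ref{learn}, the equivalence class of a DAG is learnable among DAGs once $N\gg\varepsilon^{-4}$. Among MAGs of maximum degree $d\ge3$, on at least $d+2$ vertices, the class is learnable if and only if $N\gg\varepsilon^{-2d-2}$. This gap measures the statistical cost of allowing latent variables.

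The cost is unrelated to the \emph{number} of minimal collider paths. The large bi-partite graphs of \citet{arsb} have factorially many. However, each of their arrowheads belongs to an unshielded collider, so the paths of length at most two already determine these graphs.

Our results concern Gaussian models. With unrestricted interactions the geometry is different: distinct binary MAG models are never tangent at total independence \citep[Theorem 4.5]{evans}.

Finally, Lemmas~\ref{release} and~\ref{protect} show that the bi-directed edges common to all ancestral graphs in a $k$-equivalence class, for $k\geq2$, are exactly those of a $k$-reduction. We have not given complete orientation rules for the remaining edge marks.

\begin{thebibliography}{99}

\bibitem[Ali et al.(2009a)]{arsa}
Ali, R.~A., Richardson, T.~S. and Spirtes, P. (2009a). Markov equivalence for ancestral graphs. \emph{Ann. Statist.} 37, 2808--2837.

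\bibitem[Ali et al.(2009b)]{arsb}
Ali, R.~A., Richardson, T.~S. and Spirtes, P. (2009b). Supplementary material for Markov equivalence for ancestral graphs. arXiv preprint.

\bibitem[Chickering(1995)]{chick}
Chickering, D.~M. (1995). A transformational characterization of equivalent Bayesian network structures. \emph{Proc. UAI}, 87--98.

\bibitem[Demko et al.(1984)]{dms}
Demko, S., Moss, W.~F. and Smith, P.~W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.

\bibitem[Evans(2020)]{evans}
Evans, R.~J. (2020). Model selection and local geometry. \emph{Ann. Statist.} 48, 3513--3544. arXiv:1801.08364.

\bibitem[Hu and Evans(2020)]{hu}
Hu, Z. and Evans, R.~J. (2020). Faster algorithms for Markov equivalence. \emph{Proc. UAI}.

\bibitem[Malioutov et al.(2006)]{mjw}
Malioutov, D.~M., Johnson, J.~K. and Willsky, A.~S. (2006). Walk-sums and belief propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.} 7, 2031--2064.

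\bibitem[Richardson and Spirtes(2002)]{rs}
Richardson, T.~S. and Spirtes, P. (2002). Ancestral graph Markov models. \emph{Ann. Statist.} 30, 962--1030.

\bibitem[Tian(2005)]{tian}
Tian, J. (2005). Generating Markov equivalent maximal ancestral graphs by single edge replacement. \emph{Proc. UAI}.

\bibitem[Vershynin(2018)]{versh}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wien\"obst et al.(2022)]{wbl}
Wien\"obst, M., Bannach, M. and Li\'skiewicz, M. (2022). A new constructive criterion for Markov equivalence of MAGs. \emph{Proc. UAI}.

\bibitem[Zhang and Spirtes(2005)]{zs}
Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. \emph{Proc. UAI}. arXiv:1207.1419.

\bibitem[Zhao et al.(2005)]{zzl}
Zhao, H., Zheng, Z. and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. \emph{Sci. China Ser. A} 48, 548--562.

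\end{thebibliography}

\end{document}
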